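# Time Decay Can Cause Degeneracy: A Phase Diagram for Self-Exciting Network Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Change-statistic HawkesNet models grow a network at the event times of a Hawkes process and discount each node by the time since it was last active. This discount has been proposed as a safeguard against degeneracy. We show that it can also cause degeneracy, and we find the exact thresholds. Throughout, the Hawkes process is subcritical and light-tailed, and update sizes are i.i.d., light-tailed and allow every edge count. Suppose that new nodes attach to existing ones with weights comparable to $(1+\text{degree})^\alpha e^{-\tau\,\text{inactivity}}$. There are explicit rates $\gamma_1>\gamma_2>\cdots\downarrow0$ such that, whenever $\tau>0$ differs from every $\alpha\gamma_k$, exactly $\#\{k:\alpha\gamma_k>\tau\}$ nodes have unbounded degree. Each takes a positive fraction of all edges, and deleting them leaves only components of subpolynomial size. For bounded links, with the usual star and triangle statistics and any coefficients, we prove that the network instead fragments and couples with a stationary ergodic network. In that regime, under regularity and identifiability conditions, the exact maximum likelihood estimator of the network parameters is consistent and asymptotically normal.

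## 1 Introduction

Network models built from local statistics are prone to degeneracy: plausible parameter values can generate graphs whose global structure is extreme. For exponential-family random graph models the phenomenon is well studied (Handcock, 2003; Schweinberger, 2011; Chatterjee and Diaconis, 2013). Much less is known for networks that grow in continuous time.

Clark, Kresin and Jones-Todd (2025) introduced HawkesNet models for such data. A Hawkes process supplies the update times, and a probability mass function (PMF) depending on the current graph supplies the updates. Their change-statistic PMF discounts a node exponentially in the time since its last activity. They establish well-posedness and suggest that the discount mitigates degeneracy. They leave open both the analysis of degeneracy and the large-window theory of their estimators.

We address both questions, for light-tailed subcritical ground processes whose i.i.d. update sizes allow every edge count. The number of edges per update is modeled separately here, so degeneracy cannot mean an empty or complete graph. We take it to mean that a few nodes hold a positive fraction of all edges forever.

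Our main result, Theorem 4.1, counts these nodes when newcomers attach with weights of order $(1+\text{degree})^\alpha$. As the decay rate $\tau$ decreases, the count passes through $0,1,2,\dots$ at explicit thresholds $\tau=\alpha\gamma_k$; the threshold values themselves are excluded. Here $\gamma_k$ is the arrival rate of Hawkes clusters containing an update that needs at least $k$ distinct existing nodes. For $0<\alpha<1$, no node takes a positive fraction of the edges when there is no decay, so the decay is responsible for the degeneracy. Theorems 4.4 and 4.6 treat local weights below the first threshold, as well as bounded local weights with edges between existing nodes. They give ergodicity and, for regular identifiable families, likelihood asymptotics.

Without aging, preferential attachment trees with weight $d^\alpha$ condense only for $\alpha>1$, and then onto one node (Krapivsky, Redner and Leyvraz, 2000; Oliveira and Spencer, 2005). In the urn scheme of Collevecchio, Cotar and LiCalzi (2013), the vertices that grow without bound number zero, one, or all eligible ones. Aging measured from birth tends to suppress large degrees (Dorogovtsev and Mendes, 2000), and heavy tails are then recovered through heterogeneous fitness (Ostroumova Prokhorenkova and Samosvat, 2016; Garavaglia, van der Hofstad and Woeginger, 2017). Medo, Cimini and Gualdi (2011) describe temporary condensation onto exceptionally fit aging nodes. The condensation found here is permanent and needs neither fitness nor superlinearity.

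On the inferential side, the closest precedents are Ogata (1978) for stationary point processes and Gao and van der Vaart (2017) for affine preferential attachment without aging. Our stationary construction uses the idea of renovating events that depend on the infinite future (Foss and Konstantopoulos, 2003; see also Comets, Fernández and Ferrari, 2002).

Section 2 defines the process and Section 3 the weights. Section 4 states the results and Section 5 discusses their scope. Proofs are in Appendices A–C.

## 2 Dynamic Network Setup

### 2.1 Ground process

The graph $\mathcal G_t$ starts empty at time $0$ and is updated at times $t_1<t_2<\cdots$. Update $n$ has a *size* $(B_n,K_n)$: it brings $B_n$ nodes and requests $K_n$ edges.

**Assumption 2.1 (Ground process).** Each size is drawn independently of the past from the law of a pair $(B,K)$. The sum $B+K$ has a finite exponential moment, and $\mathbb P(B=1,K=k)>0$ for every $k\ge0$. The ground intensity is
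$$
\lambda_g(t)=\mu+\sum_{t_n<t}\rho(B_n,K_n)\,\psi(t-t_n).
$$
Here $\mu>0$, $\psi$ is a probability density on $(0,\infty)$ with a finite exponential moment, $0\le\rho(b,k)\le C(1+b+k)$, and $\bar\rho:=\mathbb E\rho(B,K)<1$.

This includes the exponential kernel and Poisson counts of Clark et al. (2025). We use the cluster representation (Hawkes and Oakes, 1974; Daley and Vere-Jones, 2003). Immigrants arrive as a Poisson process of rate $\mu$. An event of size $(b,k)$ has a Poisson$(\rho(b,k))$ number of children, with independent sizes and independent delays of density $\psi$. An immigrant and its descendants form a *cluster*, and clusters are i.i.d.

### 2.2 Network updates

At $t_n$ we add $B_n$ isolated nodes and form a set of candidate edges by one of two rules:

- **Arrival rule:** all pairs $(i,j)$ with $i$ existing and $j$ new.
- **Closure rule:** all non-adjacent pairs.

An existing node is *hit* when it receives an edge. Let $d_i$ be the degree of node $i$, and let $a_i$ be the last time it was born or hit. Thus $a_j=t_n$ for a new node. Before any edge is drawn, each candidate receives the weight
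$$
w_{ij}=F_{ij}\,e^{-\tau(t_n-a_i)}e^{-\tau(t_n-a_j)},\qquad \tau>0, \tag{1}
$$
where $F_{ij}>0$ is a function of the history. Candidates are then drawn successively without replacement, proportionally to these weights, until $K_n$ have been drawn or none remains.

The arrival rule is that of Example 2 in Clark et al. (2025). The closure rule is our formalization of settings, such as their application, in which existing nodes form ties with each other. The ground process does not depend on which edges are drawn, so the model is well posed.

## 3 Induced Models

We consider two classes of weights. In both, $A\ge1$ and $\alpha\ge0$ are constants.

**Assumption 3.1 (Reinforcement exponent).** The arrival rule is used, and
$$
A^{-1}(1+d_i)^\alpha\le F_{ij}\le A(1+d_i)^\alpha .
$$

Within these bounds, $F_{ij}$ may depend on the history in any way.

**Assumption 3.2 (Weak local reinforcement).** The weight $F_{ij}$ is *local*: it depends only on the isomorphism type of the union of the components of $i$ and $j$, with the pair marked. There is a positive nonincreasing function $\underline f$ with $F_{ij}\ge\underline f(d_i+d_j)$. Finally, one of the following holds:

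- (a) the arrival rule is used, $F_{ij}\le A(1+d_i)^\alpha$, and $\alpha\gamma_1<\tau$, with $\gamma_1$ as in (2) below;
- (b) the closure rule is used and $F_{ij}\le A$, in which case we set $\alpha=0$.

**Example 1 (Preferential attachment with activity decay).** Under the arrival rule, $F_{ij}=(1+d_i)^\alpha$ satisfies Assumption 3.1. This is a change-statistic model with a log-linear link and statistic $\sum_i\log(d_i!)$. Any bounded change statistics may be added to the linear predictor.

**Example 2 (Logistic change-statistic HawkesNet).** Let $F_{ij}=(1+e^{-\theta^\top C_{ij}})^{-1}$, where $C_{ij}$ lists the changes caused by the edge in any finite collection of edge, star, triangle, geometrically weighted degree and geometrically weighted shared partner statistics. These changes are local and bounded by a polynomial in $d_i+d_j$. Assumption 3.2 therefore holds with $\alpha=0$, under either rule, for every $\theta$ and every $\tau>0$.

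## 4 Degeneracy and Stability

### 4.1 The phase diagram

Define the *width* of an update as $R=\lceil K/B\rceil$ if $B\ge1$, and $R=0$ otherwise. Under the arrival rule, this is the smallest number of existing nodes that can absorb its edges. For $k\ge1$, let $y_k$ be the probability that a cluster contains an event of width at least $k$. Conditioning on the immigrant gives the fixed-point equation in
$$
\gamma_k:=\mu y_k,\qquad 1-y_k=\mathbb E\big[\mathbf 1\{R<k\}\,e^{-\rho(B,K)y_k}\big]. \tag{2}
$$
Its root in $(0,1)$ is unique because $\bar\rho<1$. The sequence $\gamma_k$ decreases strictly to zero, since clusters are finite and single-event clusters of every width are possible.

**Theorem 4.1 (Exact number of hubs).** Suppose Assumptions 2.1 and 3.1 hold and $\tau\ne\alpha\gamma_k$ for all $k\ge1$. Put
$$
k^*=\#\{k\ge1:\alpha\gamma_k>\tau\}.
$$
Then, almost surely:

1. Exactly $k^*$ nodes, called *hubs*, have unbounded degree. Each satisfies $\liminf_{t\to\infty}d_i(t)/t>0$.
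2. The fraction of edges incident to hubs converges to
$$
\frac{\mathbb E\min(K,k^*B)}{\mathbb E[K\mathbf 1\{B\ge1\}]}.
$$
3. After the hubs are deleted, the largest component of $\mathcal G_t$ has $t^{o(1)}$ nodes. In particular, all other degrees are at most $t^{o(1)}$.

To see where the thresholds come from, consider $k$ nodes with degrees of order $t$. Updates of width below $k$ can be absorbed by $k-1$ of them, leaving the last one inactive. The longest wait before time $t$ for a wider update is about $(\log t)/\gamma_k$. During that wait, the neglected node's weight falls to $t^{\alpha-\tau/\gamma_k}$. It stays ahead of the newcomers when this exponent is positive.

The proof, in Appendix A, has two parts. An iteration over time scales shows that all but $k^*$ nodes are repeatedly abandoned for good. We then show that $k^*$ permanent hubs form with probability bounded below after each sufficiently quiet period.

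**Corollary 4.2 (Self-excitation lowers the thresholds).** Let $\rho$ be constant, and fix the size law and the mean event rate $\nu=\mu/(1-\rho)$. Then each $\gamma_k$ is strictly decreasing in $\rho$ and tends to zero as $\rho\uparrow1$.

*Proof.* With $c_k=-\log\mathbb P(R<k)$, equation (2) reads $-\log(1-y_k)-\rho y_k=c_k$. Hence $y_k$ increases strictly with $\rho$, and
$$
\gamma_k=\nu(1-\rho)y_k=\nu\{c_k+y_k+\log(1-y_k)\}
$$
decreases strictly. Also $\gamma_k\le\nu(1-\rho)$. ∎

For illustration, take $\mu=10$, $\rho=1/2$, $\tau=1$, $B=1$ and $K\sim\text{Poisson}(1)$. Solving (2) gives $(\gamma_1,\dots,\gamma_4)\approx(7.47,3.97,1.44,0.37)$, and Theorem 4.1 gives the following values.

| $\alpha$ | 0.1 | 0.2 | 0.5 | 1 |
|---|---|---|---|---|
| Number of hubs | 0 | 1 | 2 | 3 |
| Limiting share of edges | 0 | 0.63 | 0.90 | 0.98 |

**Remark 4.3 (The role of decay).** Suppose Assumption 3.1 holds with $0<\alpha<1$, and set $\tau=0$. At update $n$ there are order $n$ nodes, all of degree $O(n)$. A draw lands on a given node with probability $O(n^{\alpha-1})$, so no node takes a positive share of the edges. In contrast, $k^*\to\infty$ as $\tau\downarrow0$.

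### 4.2 Stationarity under weak reinforcement

Call $s$ a *cut time* if no node born at or before $s$ is hit after $s$.

**Theorem 4.4 (Fragmentation and ergodicity).** Suppose Assumptions 2.1 and 3.2 hold. Almost surely, the largest component of $\mathcal G_t$ has $t^{o(1)}$ nodes. Moreover, $\mathcal G$ can be coupled with a network process $(\mathcal G^\infty_t)_{t\in\mathbb R}$, driven by the stationary ground process and obeying the same update rule, such that:

1. $\mathcal G^\infty$ is stationary and ergodic under integer time shifts.
2. The probability that $\mathcal G^\infty$ has no integer cut time in $[0,u]$ is $O(u^{-p})$ for every $p$.
3. Almost surely, $\mathcal G$ and $\mathcal G^\infty$ have a common cut time after which their updates are identical.

For the logistic model of Example 2, this supports the suggestion of Clark et al. (2025): no triangle coefficient, however large, produces degeneracy. The same model, however, never produces a giant component. The proof is in Appendix B.

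### 4.3 Likelihood and parameter estimation

Let the weights be indexed by $\vartheta=(\theta,\tau)$. Let $q_{n,\vartheta}$ be the exact conditional probability, under (1), of the unordered edge set added at $t_n$, given the past and the numbers of nodes and edges added. The part of the log-likelihood involving $\vartheta$ is
$$
\mathcal L_T(\vartheta)=\sum_{t_n\le T}\log q_{n,\vartheta}.
$$

**Assumption 4.5 (Regularity and identifiability).** The true value $\vartheta_0$ is interior to a compact set $\Theta\subset\mathbb R^p\times(0,\infty)$. The weights $F^\theta$ are local, twice continuously differentiable in $\theta$, and satisfy $F^\theta_{ij}\ge\underline f(d_i+d_j)$ with a common $\underline f$. A fixed polynomial in the number of nodes in the components of $i$ and $j$ bounds $F^\theta_{ij}$, $|\log F^\theta_{ij}|$ and the first two derivatives of $\log F^\theta_{ij}$.

For a candidate $e$ in a finite graph, put $r_\theta(e)=\log F^\theta_e-\log F^\theta_o$, where $o$ is a pair of isolated nodes. The function $r_\theta$ differs from $r_{\theta_0}$ whenever $\theta\ne\theta_0$, and the vectors $\nabla r_{\theta_0}(e)$ span $\mathbb R^p$.

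The first paragraph holds in Example 2. Both paragraphs hold for $F_{ij}=(1+d_i)^\alpha$ with $\theta=\alpha$.

**Theorem 4.6 (Maximum likelihood).** Suppose Assumptions 2.1 and 4.5 hold, and Assumption 3.2 holds at $\vartheta_0$. Let $\hat\vartheta_T$ maximize $\mathcal L_T$ over $\Theta$. There is a positive definite matrix $\mathcal I$ such that, almost surely, $\hat\vartheta_T\to\vartheta_0$ and $-T^{-1}\nabla^2\mathcal L_T(\hat\vartheta_T)\to\mathcal I$. Furthermore,
$$
\sqrt T(\hat\vartheta_T-\vartheta_0)\Rightarrow N(0,\mathcal I^{-1}).
$$

Hessian-based standard errors are therefore asymptotically valid. The proof is in Appendix C.

## 5 Discussion

Discounting by inactivity penalizes the nodes that are not being chosen and spares those that are. Combined with a power of the degree, it can thus strengthen reinforcement. Theorem 4.1 shows that the outcome is decided by the longest gaps between wide updates, so degeneracy depends jointly on the temporal and structural parameters. The inequality $\alpha\gamma_1<\tau$ can be checked directly for a fitted model.

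Several cases are not covered. We do not treat the critical values $\tau=\alpha\gamma_k$, a fixed number of edges per update, or unbounded weights under the closure rule. The ground intensity may depend on the sizes of past updates but not on where their edges landed. Theorem 4.6 concerns the exact PMF and makes no claim about its product-Bernoulli approximation or about estimation in the phases with hubs.

## Appendix A: Proof of the Phase Diagram

### A.1 The environment

The *environment* is the collection of clusters, with their event times and sizes. Conditionally on it, the draws still follow (1). Let $\mathcal F_s$ be generated by the draws up to time $s$ and by the entire clusters started by time $s$. A time $s$ is *idle* if none of these clusters has an event after $s$. On this $\mathcal F_s$-measurable event, the environment after $s$ is an independent copy of the original one. The positive constants $c,C$ may change from line to line.

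Give an event the *mass* $1+B+2K$, and let $M(I)$ be the total mass in an interval $I$. It bounds the number of draws, the number of nodes born or hit, and the total degree gained during $I$. Let $M_*$ and $L_*$ be the mass and duration of a cluster.

**Lemma A.1 (Environment bounds).** Both $M_*$ and $L_*$ have a finite exponential moment. There are $c_0,C_0>0$ such that, for all bounded intervals $I\subset[0,\infty)$ and $z\ge0$,
$$
\mathbb P(M(I)>C_0|I|+z)\le Ce^{-cz},\qquad
\mathbb P(\text{fewer than }c_0|I|\text{ births in }I)\le e^{-c|I|}.
$$
The same bounds hold for the stationary environment on $\mathbb R$.

*Proof.* Explore a cluster one event at a time. The pairs (mass, number of children) are i.i.d. with exponential moments. The cluster has more than $n$ events only if the first $n$ offspring counts sum to at least $n$, which is exponentially unlikely since $\bar\rho<1$. A Chernoff bound on the first $n$ masses then handles $M_*$.

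For small $b>0$, summing over generations gives
$$
\mathbb Ee^{bL_*}\le\sum_{g\ge0}\Big(\bar\rho\int e^{bt}\psi(t)\,dt\Big)^g<\infty .
$$
Bound $M(I)$ by the total mass of the clusters whose time span meets $I$. Campbell's formula gives
$$
\log\mathbb Ee^{bM(I)}\le\mu\,\mathbb E\big[(|I|+L_*)(e^{bM_*}-1)\big],
$$
which is finite for small $b$. This yields the first bound. For the second, count only the immigrants with $B\ge1$. ∎

For a large parameter $u$, write $\ell=\lceil\log^2u\rceil$. An event is *negligible* if its probability is $O(u^{-p})$ for every $p$. Let $\mathcal T_u$ be the event that every cluster started in $[0,2u]$ has duration below $\ell/2$, and that $M(I)\le C(|I|+\ell)$ for all intervals $I\subset[0,2u]$. For a suitable $C$, its complement is negligible.

Call $s$ *$h$-quiet* if no cluster started in $(s-\ell,s]$ has an event after $s-h$. Then
$$
\mathbb P(s\text{ is }h\text{-quiet})\ge e^{-\mu(h+\mathbb EL_*)}, \tag{3}
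$$
and these events are independent for times at least $\ell$ apart. On $\mathcal T_u$, if $h\le\ell/2$, an $h$-quiet time $s\le2u$ is idle and $(s-h,s]$ contains no event.

### A.2 Standing assumptions

In Sections A.3 and A.4 we assume either Assumption 3.1, with an integer $k\ge0$ satisfying $\alpha\gamma_{k+1}<\tau$, or Assumption 3.2 with $k=0$. In the first case put $\underline f=1/A$. Set $\gamma=\gamma_{k+1}$ under the arrival rule and $\gamma=\mu$ under the closure rule. In all cases $\kappa:=\alpha\gamma/\tau<1$.

Define the *score* of a node and of a set of nodes by
$$
x_i(t)=(1+d_i(t))^\alpha e^{-\tau(t-a_i(t))},\qquad x_O(t)=\sum_{i\in O}x_i(t).
$$
A score decays at exactly rate $\tau$ until the node is hit. Let $O(t)$ be the set of nodes outside the $k$ highest scores, with ties broken by birth order, and put $Y(t)=x_{O(t)}(t)$. Thus $Y(t)$ is the smallest total score left after removing at most $k$ nodes. For $k\ge1$, let $x_{(k)}(t)$ be the $k$th highest score, or zero if there are fewer than $k$ nodes.

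Call $s$ a *reset time* if no node of $O(s)$ is hit after $s$. For $k=0$ this is a cut time.

### A.3 Abandoning a set of nodes

**Lemma A.2 (Forgetting).** Fix $s$ and $z\ge1$. Let $O$ be an $\mathcal F_s$-measurable set of nodes present at $s$; under the closure rule, let it be all of them. Let $\sigma_O$ be the first time after $s$ at which a node of $O$ is hit.

- (a) For $v\ge0$, $\ \mathbb P(x_O(s)\le z,\ s+v<\sigma_O<\infty)\le Cz^2e^{-cv}$.
- (b) There is $q(z)>0$ such that $\mathbb P(\sigma_O=\infty\mid\mathcal F_s)\ge q(z)$ whenever $s$ is idle and $x_O(s)\le z$.

The constants do not depend on $s$ or on the graph at time $s$.

*Proof.* If $x_O(s)\le z$ and $s<t_n\le\sigma_O$, the candidates touching $O$ have total weight at most
$$
\overline W_n=2Az^2M((s,t_n])\,e^{-\tau(t_n-s)}. \tag{4}
$$
Indeed, the decay factors of the other endpoints sum to $B_n$ under the arrival rule, and to at most $z+M((s,t_n])$ under the closure rule.

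Call an integer $j$ *good* if:

- $M((s,s+j+1])\le2C_0j$;
- at least $c_0j/5$ nodes are born in $(s+4j/5,s+j]$;
- $M((s+j,s+j+1])\le c_0j/20$.

By Lemma A.1, $j$ fails to be good with probability at most $Ce^{-cj}$.

Let $j$ be good and large, and consider an event in $(s+j,s+j+1]$ at which draws are made. Of the nodes in the second condition, at least $c_0j/10$ have degree at most $d_0=20C_0/c_0$. They supply at least $c_0j/10$ candidates avoiding $O$. Under the arrival rule, pair them with a new node. Under the closure rule, use the non-adjacent pairs among them. Each such candidate has weight at least
$$
\underline f(2d_0)\,e^{-2\tau(j/5+1)}. \tag{5}
$$
By the third condition, one of them remains at every draw. Given the environment and $\mathcal F_s$, the probability that $\sigma_O\in(s+j,s+j+1]$ is therefore at most $Cz^2j^2e^{-3\tau j/5}$. Summing over $j$ proves (a).

For (b), number the events after $s$ from $1$, and let $b_n$ count the nodes born in $(s,t_n)$. Call the environment *ample* if, for all $n$,
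$$
K_n\le b_n\qquad\text{and}\qquad\sum_{m\le n}K_m\le\binom{b_n}{2}.
$$
By the strong law, these inequalities hold with probability at least $1/2$ if every $b_n$ is increased by a large constant $J$. The first $J$ sizes equal $(1,0)$ with positive probability, so ampleness has positive probability.

In an ample environment, a candidate with both endpoints born after $s$ is available at every draw. Its weight is at least $\underline f(M((s,t_n]))e^{-2\tau(t_n-s)}$. Together with (4), this bounds the probability of avoiding $O$ at each draw from below by a positive function of the environment after $s$. Almost surely all large $j$ are good, and using (5) for these $j$ makes the product of the lower bounds positive. Let $q(z)$ be the expectation of this product over ample environments. ∎

**Lemma A.3 (Cost of a reset).** Fix $b,\varepsilon>0$. Suppose that $s$ is idle, that $Y(s)\le u^b$ and, if $k\ge1$, that $Y(s)\le1+\ell^2x_{(k)}(s)$. Then, for all $u$ larger than a deterministic constant,
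$$
\mathbb P(s\text{ is a reset time}\mid\mathcal F_s)\ge u^{-b\gamma/\tau-\varepsilon}.
$$

*Proof.* Put $O=O(s)$, $Y=Y(s)$ and $H=(b/\tau)\log u$. If $O$ is not hit for time $H$, its score falls to at most $1$. By Lemma A.2(b), it suffices to reach a prescribed idle time at or after $s+H$ without hitting $O$.

Under the closure rule, require that no immigrant arrive in $(s,s+H]$. This has probability $u^{-b\mu/\tau}$.

Under the arrival rule, call a cluster *harmless* if its mass and duration are at most $\Lambda$ and all its events have width at most $k$. The probability that a cluster is not harmless decreases to $y_{k+1}$ as $\Lambda\to\infty$. A *gap* consists of:

- an interval of length $H$ in which at most $2\mu H$ clusters start, all of them harmless;
- then an interval of length $\Lambda$ with no immigrants.

For a large fixed $\Lambda$, a gap at a prescribed position has probability at least $cu^{-b\gamma/\tau-\varepsilon/3}$. A gap that starts at an idle time ends at one. If $k=0$, no edges are drawn during a gap, and we are done.

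Let $k\ge1$. If $Y\le2$, apply Lemma A.2(b) directly. Otherwise $w:=x_{(k)}(s)\ge Y/(2\ell^2)$. Let $S$ be the set of the $k$ nodes with the highest scores at $s$, and put $h=\eta\log u$ with $\eta=\varepsilon/(3\mu)$. Require:

- no immigrant in $(s,s+h]$;
- exactly one immigrant in $(s+h,s+h+1]$, childless and of size $(1,k)$;
- a gap starting at $s+h+1$.

This has probability at least $cu^{-b\gamma/\tau-2\varepsilon/3}$.

The event of size $(1,k)$ hits exactly $S$ with probability at least $(1+2A^2\ell^2)^{-k}$. If it does, then at all later times $t$, each $i\in S$ satisfies
$$
x_i(t)\ge(1+d_i(s))^\alpha e^{-\tau(t-s-h)}\ge w\,u^{\tau\eta}e^{-\tau(t-s)}.
$$
Meanwhile $x_O(t)=Ye^{-\tau(t-s)}$ until $O$ is hit. Every event in the gap that makes draws has $K\le kB$, so a candidate at $S$ remains at each draw. Each draw therefore hits $O$ with probability at most $2A^2\Lambda\ell^2u^{-\tau\eta}$. There are at most $2\mu H\Lambda$ draws, so $O$ is avoided throughout the gap with probability $1-o(1)$. Multiplying the bounds proves the lemma. ∎

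### A.4 Iteration over time scales

For later use under Assumption 3.1, we allow a nonempty initial state at time $0$, followed by a fresh environment. The initial nodes must split into sets $S_0$ and $O_0$ with $|S_0|\le k$ and $x_{O_0}(0)\le C_1$, where $C_1$ is fixed. Write $\sigma=\sigma_{O_0}$. For the empty initial state, $\sigma=\infty$.

**Proposition A.4 (Frequent resets).** For every $\delta\in(0,1)$, the following events are negligible, uniformly over these initial states:

- (a) $\sigma=\infty$ and there is no integer reset time in $[u-u^\delta,u]$;
- (b) $\sigma=\infty$ and $\sup_{u/2\le t\le2u}Y(t)>u^\delta$.

*Proof.* Let $\mathsf R(\delta)$ be the assertion that the event in (a) is negligible. Let $\mathsf Y(\delta)$ be the assertion that, for every $\varepsilon>0$, the event
$$
\Big\{\sigma=\infty,\ \sup_{u/2\le t\le2u}Y(t)>u^{\alpha\delta+\varepsilon}\Big\}
$$
is negligible.

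*Initial bounds.* Work on $\mathcal T_u\cap\{\sigma=\infty\}$, with $t\in[u/4,2u]$. Nodes born after time $0$ number at most $Cu$ and have degree at most $Cu$. Those inactive during $[t-\ell,t]$, together with $O_0$, have total score at most
$$
(Cu)^{\alpha+1}e^{-\tau\ell}+C_1e^{-\tau u/4}\le1 .
$$
At most $C\ell$ nodes are active during $[t-\ell,t]$, and $|S_0|\le k$. Hence, for large $u$,
$$
Y(t)\le1+C\ell u^\alpha,\qquad Y(t)\le1+\ell^2x_{(k)}(t)\quad\text{if }k\ge1. \tag{6}
$$
In particular, $\mathsf Y(1)$ holds.

*$\mathsf Y(\delta)$ implies $\mathsf R(\delta')$ for $\kappa\delta<\delta'<1$.* Choose integers $s_1,\dots,s_J$ in $[u-u^{\delta'},u]$, spaced $\ell$ apart, with $J\sim u^{\delta'}/\ell$. Call $s_j$ *available* if it meets the hypotheses of Lemma A.3 with $b=\alpha\delta+\varepsilon$. This event is in $\mathcal F_{s_j}$. Combine (3) for $h=0$ with a Chernoff bound, $\mathsf Y(\delta)$ and (6). Outside a negligible event, $\sigma=\infty$ then implies that at least $cJ$ of these times are available.

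Say that $s_j$ *succeeds* if $O(s_j)$ is not hit in $(s_j,s_j+\ell]$. This event is in $\mathcal F_{s_j+\ell}$. By Lemma A.3, an available time succeeds with conditional probability at least $\pi=u^{-b\gamma/\tau-\varepsilon}$. By successive conditioning, the probability that at least $cJ$ times are available and none of them succeeds is at most $e^{-cJ\pi}$. This is negligible for small $\varepsilon$, because $\delta'>\kappa\delta$. By Lemma A.2(a) and a union bound, outside a negligible event every available time that succeeds is a reset time.

*$\mathsf R(\delta)$ implies $\mathsf Y(\delta)$.* Apply $\mathsf R(\delta)$ at all integers in $[u/4,2u]$. On $\{\sigma=\infty\}$ and outside a negligible event, every $t\in[u/2,2u]$ has a reset time $s$ with $\ell\le t-s\le Cu^\delta$. Remove the nodes that had the $k$ highest scores at $s$. The remaining nodes belong to $O(s)$ or were born after $s$. By (6),
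$$
Y(t)\le Y(s)e^{-\tau\ell}+1+C\ell\big(1+M((s,t])\big)^\alpha\le u^{\alpha\delta+\varepsilon}
$$
for large $u$.

Start from $\mathsf Y(1)$ and repeatedly replace $\delta$ by $\delta(1+\kappa)/2$. This gives $\mathsf R(\delta)$ and $\mathsf Y(\delta)$ for arbitrarily small $\delta$, which proves both claims. ∎

### A.5 Formation and persistence of hubs

Assume the hypotheses of Theorem 4.1, with $k=k^*\ge1$. Then $\alpha\gamma_{k+1}<\tau<\alpha\gamma_k$. Let $\mathcal A$ be the event that there are $k$ nodes, each with $\liminf d_i(t)/t>0$, whose joint share of the edges has the limit in part 2 of the theorem.

**Lemma A.5 (Persistence).** For every $C_1\ge1$ there is an integer $D$ with the following property. Start from a state containing a set $S$ of $k$ nodes with $d_i(0)\ge D$ and $a_i(0)\ge-1$, whose complement $O_0$ has score at most $C_1$. With a fresh environment, $\mathbb P(\mathcal A)\ge q(C_1)/2$.

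*Proof.* Call event $n$ *orderly* if its first $\min(K_n,kB_n)$ draws all land on $S$. An orderly event of width at least $k$ makes more than $(k-1)B_n$ draws at $S$, so it hits every node of $S$.

Attach independent uniform variables $U_n$ to the events. Realize the draws so that event $n$ is orderly exactly when $U_n$ exceeds its conditional probability of not being orderly. Call event $n$ a *refresh* if its width is at least $k$ and $U_n>\eta$. Since $\gamma_k>\tau/\alpha$, we can choose $\eta\in(0,1)$ and $\Lambda$ so that clusters of duration at most $\Lambda$ containing a refresh arrive at a rate $\gamma''>\tau/\alpha$. Fix $\gamma'\in(\tau/\alpha,\gamma'')$ and $\delta\in(0,1)$ with $2\delta+\tau/\gamma'<\alpha$.

We claim that there is a constant $\Gamma\ge1$, independent of $D$ and of the initial state, such that the following hold together with probability at least $q(C_1)/2$:

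1. $\sigma=\infty$, and $Y(t)\le\Gamma(1+t)^\delta$ for all $t$.
2. $B_nK_n\le\Gamma(1+t_n)^\delta$ for all $n$.
3. For all $t$, the time since the last refresh before $t$, or since $0$ if there is none, is at most $\Gamma+\log(1+t)/\gamma'$.
4. For all $t$, there are at least $\gamma't-\Gamma$ refreshes before $t$.

Lemma A.2(b) gives $\mathbb P(\sigma=\infty)\ge q(C_1)$. On this event, Proposition A.4(b), summed over dyadic $u$, controls $Y(t)$ for all $t\ge u_0$. The failure probability tends to zero uniformly as $u_0\to\infty$. For $t\le u_0$, use $Y(t)\le C_1+(1+M((0,u_0]))^{\alpha+1}$.

Conditions 2–4 involve only the environment and the $U_n$, and each holds almost surely with a finite random $\Gamma$. For condition 2, use Lemma A.1 and Borel–Cantelli. For condition 4, use the strong law. For condition 3, an interval of length $(\log j)/\gamma'$ contains no refresh with probability at most $Cj^{-\gamma''/\gamma'}$, which is summable in $j$. Taking $\Gamma$ large proves the claim.

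For $D>\Gamma$, define
$$
\pi_D(t)=A^2\Gamma^2e^{\tau(1+\Gamma)}\,\frac{(1+t)^{2\delta+\tau/\gamma'}}{(D-\Gamma+\gamma't)^\alpha}.
$$
Then $\pi_D(t)\to0$ as $t\to\infty$, and $\sup_t\pi_D(t)\to0$ as $D\to\infty$. Choose $D$ with $\sup_t\pi_D(t)\le\eta$.

Under conditions 1–4, we show by induction that event $n$ is orderly whenever $U_n>\pi_D(t_n)$. If this holds for all earlier events, then every earlier refresh has hit all of $S$. Conditions 3 and 4 give
$$
\min_{i\in S}x_i(t_n-)\ge(D-\Gamma+\gamma't_n)^\alpha\, e^{-\tau(1+\Gamma)}(1+t_n)^{-\tau/\gamma'}.
$$
This exceeds $Y(t_n-)$, by condition 1 and $\pi_D<1$. So $S$ consists of the $k$ nodes with the highest scores, and its complement has score $Y(t_n-)$. A candidate at $S$ remains at each of the first $\min(K_n,kB_n)$ draws. The conditional probability of not being orderly is therefore at most
$$
\frac{A^2K_nB_nY(t_n-)}{\min_{i\in S}x_i(t_n-)}\le\pi_D(t_n),
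$$
which completes the induction.

Every refresh thus hits all of $S$, so the degrees in $S$ grow at least linearly. Moreover, for each $\eta'>0$, all sufficiently late events with $U_n>\eta'$ are orderly. Apply the strong law to $(B_n,K_n,U_n)$ and let $\eta'\downarrow0$. After $n$ events, the number of edges at $S$ is $n\,\mathbb E\min(K,kB)+o(n)$. The total number of edges is $n\,\mathbb E[K\mathbf 1\{B\ge1\}]+o(n)$, because $K_n=o(n)$ and the number of nodes grows linearly. Hence $\mathcal A$ occurs. ∎

**Lemma A.6 (Formation).** For the process started empty, $\mathbb P(\mathcal A)=1$.

*Proof.* Call an integer $s$ *favorable* if it is idle and $Y(s)\le1$. Put $h=(\log u)/(2\mu)$. By (3), each of order $u/\ell$ well-spaced integers in $[u,2u]$ is independently $h$-quiet with probability at least $cu^{-1/2}$. Outside a negligible event, one of them, say $s$, is $h$-quiet, $\mathcal T_u$ holds, and Proposition A.4(b) gives $Y(s-h)\le u^{\tau/(2\mu)}$. Then $Y(s)=e^{-\tau h}Y(s-h)\le1$. By Borel–Cantelli, there are almost surely infinitely many favorable times.

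Set
$$
C_1=1+k+(1+k)^\alpha\Big(1+\frac1{1-e^{-\tau}}\Big),
$$
and take $D$ from Lemma A.5. Given a favorable time $s$, require each of the next $k+D$ unit intervals to contain exactly one immigrant, which is childless. Require the first $k$ to have size $(1,0)$ and the others to have size $(1,k)$. This has a fixed positive probability.

Let $S$ be the $k$ nodes with the highest scores at time $s+k$. Each has score at least $e^{-\tau k}$, and their complement has score at most $1+k$. As long as the remaining events hit exactly $S$, its members have score at least $e^{-\tau(k+2)}$ and its complement has score at most $C_1$. So all $D$ events hit exactly $S$ with probability bounded below by a positive constant. In that case $s+k+D$ is idle and Lemma A.5 applies from that time.

Thus $\mathbb P(\mathcal A\mid\mathcal F_s)\ge c>0$ at every favorable time. By Lévy's zero–one law, $\mathbb P(\mathcal A\mid\mathcal F_s)\to\mathbf 1_{\mathcal A}$ almost surely. Hence $\mathbb P(\mathcal A)=1$. ∎

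### A.6 Proof of Theorem 4.1

Take $k=k^*$. By Proposition A.4(a) and Borel–Cantelli, almost surely, for every $\delta\in(0,1)$ and all large integers $u$, the interval $[u-u^\delta,u]$ contains a reset time. At most $k$ of the nodes present at a reset time are ever hit again. So at most $k$ nodes have unbounded degree. This proves parts 1 and 2 when $k=0$, and Lemma A.6 completes their proof when $k\ge1$.

At a reset time after all hubs are born, the $k$ highest scores must belong to the hubs. Hence no edge joins two non-hubs born on opposite sides of that time. After the hubs are deleted, each component of $\mathcal G_t$ is therefore born within a fixed initial interval or within an interval of length $O(t^\delta)$. The event $\mathcal T_u$ holds for all large integers $u$, so such a component has $O(t^\delta)$ nodes. Since $\delta$ is arbitrary, part 3 follows. ∎

## Appendix B: Construction of the Stationary Network

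We prove Theorem 4.4. The bound on the components of $\mathcal G_t$ follows as in Section A.6, with $k=0$.

### B.1 A common source of randomness

Let immigrants arrive on all of $\mathbb R$. Attach to every potential draw of every event an independent Poisson process $\Pi$ on $(0,\infty)$ with intensity $dy/y$. For any $W>0$, the largest point of $\Pi$ below $W$ is uniform on $(0,W)$. This device is familiar from consistent weighted sampling (Manasse, McSherry and Talwar, 2010).

To make a draw, list the remaining candidates from newest to oldest according to their older endpoint, breaking ties by the other endpoint. Lay their weights end to end on $(0,W)$, and select the candidate containing the largest point of $\Pi$ below $W$. For every $s$, the candidates with both endpoints born after $s$ form an initial segment of the list.

Let $\mathcal G^r$ be the process started empty at time $r$ and driven by the clusters started after $r$. It is a time-shifted copy of $\mathcal G=\mathcal G^0$.

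**Lemma B.1 (Common cuts).** Fix $r,r'\in[-u,0]$. Outside an event that is negligible uniformly in $r$ and $r'$, the processes $\mathcal G^r$ and $\mathcal G^{r'}$ have a common integer cut time in $[u/2,3u/4]$, after which their updates agree.

*Proof.* Let $E_s$ be the event that both of the following hold in $\mathcal G^s$:

- every event has at least $K_n$ candidates, except arrival-rule events with $B_n=0$;
- at every draw, $\Pi$ has no point in $[W,W+\overline W_n]$, where $W$ is the remaining candidate weight and $\overline W_n$ is given by (4) with $z=1$.

Let $E_s^\ell$ impose these conditions only on $(s,s+\ell]$. At a given draw, the second condition fails with conditional probability $\overline W_n/(W+\overline W_n)$. This is the quantity bounded in the proof of Lemma A.2. The first condition holds in an ample environment, and also in each good unit interval of large index. That proof therefore gives
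$$
\mathbb P(E_s)\ge q(1),\qquad\mathbb P(E_s^\ell\setminus E_s)\le Ce^{-c\ell}.
$$

Suppose that $s$ is idle for $\mathcal G^r$, that its total score at $s$ is at most $1$, and that $E_s$ occurs. Then $\mathcal G^r$ makes the same draws as $\mathcal G^s$ after $s$. Indeed, if the draws have agreed so far, locality gives the candidates born after $s$ the same weights in both processes. The other candidates of $\mathcal G^r$ come later in the list and weigh at most $\overline W_n$ in total. So the same point of $\Pi$ is selected.

Put $h=(\log u)/(2\mu)$, and take integers $s$ spaced $2\ell$ apart in $[u/2+\ell,3u/4]$. The events $\{s\text{ is }h\text{-quiet}\}\cap E_s^\ell$ are independent and have probability at least $cu^{-1/2}$. Outside a negligible event, all of the following hold:

- one of these events occurs, and so does the corresponding $E_s$;
- all clusters started in $[-u,u]$ have duration below $\ell/2$;
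- both processes have total score at most $u^{\tau/(2\mu)}$ throughout $[u/2,u]$, by Proposition A.4(b).

At that time $s$, both processes are idle and have total score at most $1$. Both therefore follow $\mathcal G^s$ afterwards. ∎

### B.2 The limit

Shifting Lemma B.1 in time shows that $\mathcal G^{-u}$ and $\mathcal G^{-u-1}$ have the same updates after $-u/4$, outside a negligible event. By Borel–Cantelli, the updates on every half-line $[t,\infty)$ stabilize as the integer $u$ tends to infinity. Call the limit $\mathcal G^\infty$. It is a measurable function of the Poisson process of marked clusters, and it commutes with integer shifts. This proves part 1.

Summing the error probabilities shows that $\mathcal G^\infty$ agrees with $\mathcal G^{-u}$ after $-u/4$, outside a negligible event. By Proposition A.4(a), outside another negligible event, $\mathcal G^{-u}$ has an integer cut time in $[-u/4,-u/8]$. This is then a cut time of $\mathcal G^\infty$, and stationarity gives part 2. Lemma B.1 with $r=0$ and $r'=-u$ gives part 3.

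It remains to verify the update rule. For $v\ge0$, let $s(v)$ be the last integer cut time of $\mathcal G^\infty$ at or before $-v$, and put
$$
\Xi=2+\sup_{v\ge0}\frac{|s(v)|+M((s(v),1])}{1+v}. \tag{7}
$$
This variable has all moments. Indeed, for integers $v$ the variables $|s(v)|-v$ are identically distributed and have all moments by part 2. Bounding a supremum by a sum of $p$th powers handles $\sup_v|s(v)|/(1+v)$. Lemma A.1 and a union bound handle $\sup_vM((-v,1])/(1+v)$.

For a candidate $e=(i,j)$ at a time $t_n\in(0,1]$, write $g_e=(t_n-a_i)+(t_n-a_j)$. If $g_e\le v$, the components of its endpoints were born after $s(v)$. Thus
$$
\text{the components meeting candidates with }g_e\le v\text{ contain at most }\Xi(1+v)\text{ nodes in total.} \tag{8}
$$
In particular, the total candidate weight in $\mathcal G^\infty$ is finite.

Fix a draw in $(0,1]$. For all large $u$, the processes $\mathcal G^{-u}$ and $\mathcal G^\infty$ agree after a common cut time in $[-u/4,-u/8]$. Consider the candidates touching nodes born before this cut. In $\mathcal G^{-u}$, their weight is almost surely $O(u^{\alpha+2}e^{-\tau u/8})$. In $\mathcal G^\infty$, it is the tail of a convergent series. So the remaining weights converge to the remaining weight $W$ of $\mathcal G^\infty$.

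Now $W$ is a function of the environment and of the Poisson processes attached to earlier draws. The current $\Pi$ therefore almost surely has no point at $W$. Hence, for large $u$, the selected point is the largest one below $W$. Thus $\mathcal G^\infty$ follows the sampling rule of Section B.1. ∎

## Appendix C: Likelihood Asymptotics

We prove Theorem 4.6. Let $\zeta_n(\vartheta)$ be the log-probability of the $n$th edge set computed in $\mathcal G^\infty$. Let $\tau_->0$ be the minimum of $\tau$ on $\Theta$. Write $\|\cdot\|$ for the supremum over $\Theta$ of a function and its first two derivatives.

### C.1 Moment bounds

Fix $t_n\in(0,1]$. By (8) and Assumption 4.5, there is a constant $P$ such that every candidate satisfies
$$
\|\log w_e\|\le\{\Xi(1+g_e)\}^P,\qquad \sup_\Theta w_e\le\{\Xi(1+g_e)\}^Pe^{-\tau_-g_e}.
$$
At most $\Xi^2(1+v)^2$ candidates have $g_e\le v$. At most $\Xi$ edges are drawn, and each has $g_e\le2\Xi$ because its endpoints were born after $s(0)$.

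The probability of a given ordering of the drawn edges is a product of ratios $w_e/W$, where $W$ is the weight remaining at that draw. Each $W$ includes a drawn edge, so $W\ge e^{-\Xi^{P'}}$ for some constant $P'$. For a large enough constant $P''$, the candidates with $g_e>\Xi^{P''}$ contribute at most $e^{-\Xi^{P'}}$ to $W$ and to its first two derivatives. The other candidates have $\|\log w_e\|$ bounded by a power of $\Xi$. Consequently $\|\log W\|$ is bounded by a power of $\Xi$.

Finally, $\zeta_n$ is the logarithm of a sum over orderings. Its gradient is a weighted mean of the gradients of the ordered log-probabilities. Its Hessian is the weighted mean of their Hessians plus the covariance of their gradients. So $\|\zeta_n\|$ is bounded by a power of $\Xi$, and
$$
\sum_{0<t_n\le1}\|\zeta_n\|\quad\text{has moments of all orders.} \tag{9}
$$

### C.2 Removing the initial condition

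Let $s$ be a common integer cut time of $\mathcal G$ and $\mathcal G^\infty$ after which they agree, and put $v=t_n-s>0$. The numerators in $q_{n,\vartheta}$ are the same for the two processes. The denominators differ only through candidates touching nodes born by time $s$.

By Lemma A.1, Assumption 4.5 and (8) shifted to $s$, these candidates contribute at most $C(\omega)(1+v)^Pe^{-\tau v}$ to a denominator and its first two derivatives, after enlarging $P$. Almost surely all large $j$ are good, in the sense of Lemma A.2, for every integer starting time. So for large $v$, (5) shows that the common part of each denominator is at least $ce^{-2\tau v/5}$. This holds for every $\vartheta\in\Theta$. The log-derivatives of the common weights, and the number of draws, grow at most polynomially in $v$.

It follows that $\|\log q_{n,\cdot}-\zeta_n\|=O(e^{-\tau_-v/2})$. Therefore
$$
\sup_T\Big\|\mathcal L_T-\sum_{0<t_n\le T}\zeta_n\Big\|<\infty\quad\text{almost surely.} \tag{10}
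$$

### C.3 Consistency

By (9), (10) and the ergodic theorem in the space of continuous functions on $\Theta$, the function $T^{-1}\mathcal L_T$ converges almost surely to
$$
\bar{\mathcal L}(\vartheta)=\mathbb E\sum_{0<t_n\le1}\zeta_n(\vartheta).
$$
The convergence is uniform on $\Theta$, together with the first two derivatives. The difference $\bar{\mathcal L}(\vartheta_0)-\bar{\mathcal L}(\vartheta)$ is an expected sum of Kullback–Leibler divergences. It is nonnegative, and it vanishes only if the weights under $\vartheta$ and $\vartheta_0$ are almost surely proportional at every event with one draw.

Fix a candidate $e$ in a finite graph. With positive probability, the events in $(0,1]$ do the following, in order:

- build a copy of that graph on new nodes, using events of sizes $(1,k)$;
- add two isolated nodes at distinct times;
- include one further event of size $(1,1)$.

At this last event, compare the two candidates joining the new node to the two isolated nodes. Proportionality forces $\tau=\tau_0$. Comparing one of them with a candidate of the same type as $e$ then gives $r_\theta(e)=r_{\theta_0}(e)$. Since $e$ is arbitrary, $\theta=\theta_0$. So the continuous function $\bar{\mathcal L}$ has the unique maximizer $\vartheta_0$, and $\hat\vartheta_T\to\vartheta_0$ almost surely.

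### C.4 Asymptotic normality

For a fixed past and update size, the denominators are bounded away from zero, uniformly over $\Theta$ and over possible edge sets. By Section C.1, the weights and their first two derivatives are uniformly summable. We may therefore differentiate twice the identity stating that the PMF sums to one. This shows that $\nabla\zeta_n(\vartheta_0)$ is conditionally centered, and that
$$
\mathcal I:=\mathbb E\sum_{0<t_n\le1}\nabla\zeta_n(\vartheta_0)\nabla\zeta_n(\vartheta_0)^\top=-\nabla^2\bar{\mathcal L}(\vartheta_0).
$$

If $b^\top\mathcal Ib=0$, then $b^\top\nabla\log w_e(\vartheta_0)$ is almost surely constant across candidates at every event with one draw. The configurations in Section C.3 show first that the $\tau$ coordinate of $b$ is zero, and then that its $\theta$ part is orthogonal to every $\nabla r_{\theta_0}(e)$. Hence $b=0$, and $\mathcal I$ is positive definite.

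The vectors $Z_m=\sum_{m-1<t_n\le m}\nabla\zeta_n(\vartheta_0)$ are stationary, ergodic, square-integrable martingale differences with covariance $\mathcal I$. For such a sequence, $T^{-1/2}\sum_{m\le T}Z_m\Rightarrow N(0,\mathcal I)$, by Billingsley (1961) and the Cramér–Wold device. By (9) and (10), $T^{-1/2}\nabla\mathcal L_T(\vartheta_0)$ has the same limit.

For large $T$, the estimator is interior and $\nabla\mathcal L_T(\hat\vartheta_T)=0$. Expanding this equation about $\vartheta_0$, and using consistency and the uniform convergence of $T^{-1}\nabla^2\mathcal L_T$, proves the remaining assertions. ∎
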